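# Converses to Finite de Finetti Theorems for Groups of Orthogonal Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a closed group of orthogonal transformations. We determine when all low-dimensional projections of all $G$-invariant laws are close, in total variation, to projections of mixtures of $G$-invariant normal laws. Unless $G$ contains a suitable product of classical groups in their defining representations, some invariant law has a projection of dimension at most 500 which is singular to that of every such mixture. For the remaining groups, the error in any fixed dimension tends to zero as the smallest nontrivial irreducible subspace grows. In particular, if all projections are allowed, the usual group of a univariate linear model cannot be replaced by a closed subgroup with smaller orbits. We also show that if $U$ is uniform on a closed subgroup of $O_n$ not containing $SO_n$, then some normalized statistic $\operatorname{tr}AU$ is at least an absolute constant from the standard normal law in Kolmogorov distance.

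## 1. Introduction

Diaconis, Eaton and Lauritzen (1992), cited below as DEL, derive the normal models of regression and multivariate analysis from symmetry. If a large experiment is invariant under the appropriate orthogonal transformations, then a small part of it is nearly a mixture of normals.

The groups they use are very large, so the hypothesis is a strong one. This paper asks how far it can be weakened. For the linear model, DEL's conclusion covers arbitrary projections of the data. We show that a conclusion of this kind permits no weakening at all, and that the failure can be seen in a bounded number of linear statistics.

Let $M$ be a subspace of a finite dimensional inner product space $V$, and put $d=\dim M^\perp\ge1$. The group $O(M)$ consists of the orthogonal transformations fixing $M$ pointwise. In this section a *normal mixture* is a mixture of the laws $N(\mu,\sigma^2I)$ with $\mu\in M$ and $\sigma\ge0$. Write $\pi_E$ for orthogonal projection onto $E$. Variation distance is $\|P-Q\|=2\sup_B|P(B)-Q(B)|$, so mutually singular laws are at distance 2.

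If $P$ is $O(M)$-invariant, there is a normal mixture $Q$ with

$$\|\pi_EP-\pi_EQ\|\le \frac{2(k+3)}{d-k-3} \tag{1.1}$$

for every $E\subset M^\perp$ of dimension $k\le d-4$. This is the case of error contrasts in Theorem 3.1 of DEL, with the constant of Diaconis and Freedman (1987).

**Example 1.1.** In an additive two way layout with $a+1$ rows and $b+1$ columns, $M^\perp$ can be identified with the $a\times b$ matrices $z$. Suppose $a,b\ge2$, and assume only that row contrasts and column contrasts may be rotated separately:

$$z\mapsto gzh',\qquad g\in O_a,\ h\in O_b .$$

This group is irreducible on $M^\perp$, so its invariant normal laws are exactly those of $O(M)$. But it preserves rank. The uniform law on the orbit of a rank one matrix is invariant, and under it

$$z_{11}z_{22}=z_{12}z_{21}\ne0$$

almost surely. Every normal mixture gives this event probability zero. However large the table, four contrasts produce the largest possible error.

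Our first theorem says that every closed subgroup with smaller orbits behaves in this way. Call a group *scalar* if it acts by multiplication by real, complex or quaternionic scalars (see Section 2). Scalar groups have dimension at most three.

**Theorem 1.1:** *Let $G$ be a closed subgroup of $O(M)$ which is not transitive on the unit sphere of $M^\perp$.*

*(i) There are a $G$-invariant law $P$ and a subspace $E\subset M^\perp$ with $\dim E\le500$ such that*

$$\|\pi_EP-\pi_EQ\|=2\quad\text{for every normal mixture }Q.$$

*(ii) Suppose also that $d>500$ and that the identity component of $G$ is not scalar on $M^\perp$. Then there are a $G$-invariant random vector $Y$ and orthonormal $u,v\in M^\perp$ with*

$$\big|\mathbb E\,\operatorname{sgn}(Y,u)\operatorname{sgn}(Y,v)\big|\ge c. \tag{1.2}$$

*Here $c>0$ is an absolute constant. The expectation is zero under every normal mixture.*

A transitive subgroup has the same invariant laws as $O(M)$. Thus, for large $d$, the worst error in 500 contrasts is either $O(1/d)$ or exactly 2. Part (ii) shows that, outside the scalar case, the failure does not depend on the fineness of variation distance. The signs of two contrasts already reveal it.

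Section 2 gives a general argument which turns a polynomial equation for one orbit into lower bounds. Section 3 shows that such equations nearly always exist and proves Theorem 1.1. It also shows that one contrast does not suffice, and that the contrasts cannot be fixed in advance.

Section 4 concerns random orthogonal matrices. There is an absolute $c_1>0$ with the following property. If $U$ is uniform on a closed group $G\subset O_n$, and every $\operatorname{tr}AU$ with $\operatorname{tr}AA'=n$ is at Kolmogorov distance less than $c_1$ from $N(0,1)$, then $G\supset SO_n$. Finite groups are included.

Section 5 treats an arbitrary closed group of orthogonal transformations together with its own invariant normal laws. It characterizes the sequences of groups for which the error tends to zero, uniformly over invariant laws and projections of each fixed dimension.

Appendix A contains the algebraic result on which the lower bounds rest. Appendix B contains a normal approximation used in Section 5. The number 500 has not been optimized, and $c$ and $c_1$ are not computed.

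### 1.2 Historical Notes

Characterizations of normal mixtures by orthogonal invariance were given by Freedman (1963), Dawid (1977) and Smith (1981). Finite forms are due to Diaconis and Freedman (1987) and DEL. The products in Example 1.1 are familiar from the representation of rotatable arrays in Aldous (1981).

DEL's estimates have since been improved with the group held fixed. Jiang (2006), Jiang and Ma (2019) and Stewart (2020) found that a scaled $k\times p$ block of a uniform element of $O_n$ is nearly normal when $kp=o(n)$, and that this range is sharp. D'Aristotile, Diaconis and Newman (2003) proved asymptotic normality for all normalized linear functions of such a matrix. Meckes (2008, Theorem 4) obtained the bound

$$\|\mathcal L(\operatorname{tr}AU)-N(0,1)\|\le\frac{4\sqrt3}{n-1} \tag{1.3}$$

for $U$ uniform on $O_n$, $n>1$ and $\operatorname{tr}AA'=n$. Theorem 4.1 is a converse to this.

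Several earlier results single out the classical groups by other properties. The classification of groups transitive on spheres goes back to Montgomery and Samelson (1943). Cartwright and McMullen (1981) met the same defining representations in studying Sidon sets of compact connected groups. By Larsen's alternative (Larsen 2008), a closed subgroup of $O_n$, $n$ large, whose trace has fourth moment 3 is finite or contains $SO_n$. Guralnick and Tiep (2005) exclude the finite groups using higher moments and the classification of finite simple groups. Baldi, Marinucci and Trapani (2023) show that exchangeability together with invariance under an irreducible representation of $SO_k$, $k\ge3$, forces rotation invariance. Closeness in distribution gives no upper bounds on moments, and we do not assume exchangeability.

The nearest result in form is the diameter gap of Gorodski, Lange, Lytchak and Mendes (2019), which builds on Green (2020). They show that the quotient of a unit sphere of dimension at least two by a closed intransitive group has diameter at least an absolute constant. For linear statistics, this concerns values of order $\sqrt d$ standard deviations, which have negligible probability. Our bounds concern the bulk of the distribution.

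The reduction by normal subgroups in Section 3 is the method of Clifford (1937), variants of which occur in several of these works. The minors and Pfaffians in Appendix A are classical equations for secant varieties (see Zak 1993), and restriction to a subdiagram is a standard device. What is needed here is a bound on the number of variables which holds for all groups and representations at once.

## 2. A General Argument for Lower Bounds

Let $W$ be a real inner product space of finite dimension $d\ge1$. Let $G$ be a closed group of orthogonal transformations of $W$, with identity component $G^0$, and let $U$ be uniform on $G$. The law of $Ux$ is $G$-invariant for each $x$. If $x\neq0$, Fubini's theorem gives a vector $y$ with

$$(Ux,y)\ne0\quad\text{almost surely.}\tag{2.1}$$

Call $G$ *thin* if there are $x\in W$ and a subspace $E$, with $1\le\dim E\le500$, such that $\pi_EUx$ lies almost surely in a Lebesgue null subset of $E\setminus\{0\}$. The law of $\pi_EUx$ is then singular to every mixture of the laws $N(0,\sigma^2I_E)$, $\sigma\ge0$.

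Let $D\ge4$ be the absolute constant in Proposition A.1. A *short relation* for $G$ is a nonzero homogeneous real polynomial $q$ on $W$ such that

- $q$ has degree at most $D$;
- $q$ is a function of fewer than 500 linear forms;
- $q$ vanishes on the orbit of some $x\ne0$.

The determinant in Example 1.1 is one. For the signed permutations, $q(z)=z_1z_2$ is another, with $x$ a coordinate vector.

**Proposition 2.1:** *Suppose $d\ge3$ and $G$ has a short relation. Then $G$ is thin. Moreover, (1.2) holds with $Y=Ux$, for some $x$, some orthonormal $u,v\in W$, and an absolute $c>0$.*

**Proof:** Let $q$ vanish on the orbit of $x\neq 0$, and take $y$ as in (2.1). Choose a subspace $E$ containing $y$, of dimension $k$ with $3\le k\le500$, such that $q=q\circ\pi_E$. Then $X=\pi_EUx$ satisfies $X\ne0$ and $q(X)=0$ almost surely. Hence $G$ is thin.

Identify $E$ with $\mathbb R^k$. Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$, with the inner product of the uniform probability on the sphere. These spaces are irreducible and pairwise inequivalent under $O_k$. Put

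$$s(z)=\operatorname{sgn}z_1\operatorname{sgn}z_2,$$

and let $s_j$ be the component of $s$ in $\mathcal H_{2j}$.

We first show that $s_j\ne0$ for $j\ge1$. The polynomial

$$h(z)=\big((z_1+z_2)/\sqrt2+iz_3\big)^{2j}$$

is harmonic and homogeneous. Let $Z$ be $N(0,I_k)$, and let $H_l(t)=\mathbb E(t+iZ_3)^l$ be the Hermite polynomials. Their addition formula gives

$$\mathbb E\,s(Z)h(Z)=2^{-j}\sum_{l=0}^{2j}\binom{2j}{l}b_lb_{2j-l},\qquad b_l=\mathbb E\,\operatorname{sgn}(Z_1)H_l(Z_1).$$

For even $l$, $b_l=0$. For odd $l$, $b_l=\sqrt{2/\pi}\,H_{l-1}(0)$, which is nonzero with sign $(-1)^{(l-1)/2}$. All the terms with odd $l$ therefore have sign $(-1)^{j-1}$. The sum is nonzero, so $s_j\ne0$.

Now scale $q$ so that $q^2$ has mean one on the sphere. There we can write $q^2-1=\sum_{j=1}^Df_j$ with $f_j\in\mathcal H_{2j}$. For $R\in O_k$ set

$$a(R)=\sum_{j=1}^D\frac{\dim\mathcal H_{2j}}{\|s_j\|_2^2}\,\langle f_j,s_j\circ R^{-1}\rangle .$$

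By Schur orthogonality,

$$q(z)^2-1=\int_{O_k}a(R)\,s(R^{-1}z)\,dR \tag{2.2}$$

in $L^2$ of the sphere. At $z=R_0e_1$ the integral equals $\int a(R_0R)s(R^{-1}e_1)\,dR$, which is continuous in $R_0$. So (2.2) holds at every point of the sphere.

Since $k$ and the degree are bounded, the normalized polynomials $q$ range over finitely many compact sets. Thus $|a|\le1/c$ for an absolute $c>0$. Put $z=X/|X|$ in (2.2) and take expectations. This gives

$$\int_{O_k}\big|\mathbb E\,s(R^{-1}X)\big|\,dR\ge c .$$

Choose $R$ at which the integrand is at least $c$, and let $u=Re_1$, $v=Re_2$. $\square$

We also need some facts about scalars. A *scalar algebra* is an algebra $\mathbb D$ of operators on $W$ which contains $I$, is closed under transposition, and has all its nonzero elements invertible. By Frobenius' theorem it is isomorphic to $\mathbb R$, $\mathbb C$ or $\mathbb H$. By Schur's lemma, the commutant of an irreducible group is a scalar algebra. Two properties are used repeatedly.

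- A symmetric element of $\mathbb D$ is a multiple of $I$, as one sees by subtracting an eigenvalue. Hence every element of $\mathbb D$ is a multiple of an isometry.
- The subspace $E=\mathbb Dy$ has dimension at most 4, and $\pi_E$ commutes with $\mathbb D$, since both $E$ and $E^\perp$ are invariant.

A group is *scalar* if it lies in a scalar algebra. Its irreducible constituents in the complexification $W_{\mathbb C}$ then have dimension at most 2.

**Proposition 2.2:** *If $G^0$ is scalar, then $G$ is thin, with $\dim E\le4$.*

**Proof:** Let $\mathbb D$ be a scalar algebra containing $G^0$. Take $x\ne0$, take $y$ as in (2.1), and put $E=\mathbb Dy$. The function $g\mapsto|\pi_Egx|$ is constant on each of the finitely many cosets $G^0g$. So $\pi_EUx$ lies almost surely on a finite union of spheres of positive radius. $\square$

## 3. The Univariate Linear Model

A *standard group* on $W$ is one of $SO(d)$, $SU(d/2)$ and $Sp(d/4)$, acting through an isometry of $W$ with $\mathbb R^d$, $\mathbb C^{d/2}$ or $\mathbb H^{d/4}$. For $d>2$ each is transitive on the unit sphere.

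**Theorem 3.1:** *If $d>500$, at least one of the following holds.*

*(a) $G$ has a short relation.*

*(b) $G^0$ is scalar.*

*(c) $G$ has a normal subgroup which is a standard group.*

The proof uses two lemmas, each of which produces relations for $G$ from a normal subgroup.

**Lemma 3.2:** *Suppose $G$ has no short relation. Then every closed normal subgroup $K$ of $G$ is scalar or irreducible on $W$.*

**Proof:** Take $x\ne0$ in a $K$-irreducible subspace. Since $K$ is normal, every $gx$ also lies in a $K$-irreducible subspace.

If $W$ has two different isotypic components under $K$, choose nonzero vectors $y_1$ in one and $y_2$ in the other. Isotypic components are orthogonal, so $(z,y_1)(z,y_2)$ is a short relation.

Hence $W$ is a sum of $b$ copies of one irreducible representation. By Wedderburn's theorem, $W$ can be identified with the $a\times b$ matrices over $\mathbb F=\mathbb R$, $\mathbb C$ or $\mathbb H$, so that the linear span of $K$ is the algebra of all $a\times a$ matrices acting on the left. A matrix $z$ generates the space of matrices whose rows lie in the left span of the rows of $z$. This space is irreducible only if $z_{ij}=u_iw_j$ for some scalars $u_i,w_j$.

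If $a,b\ge2$, it follows that

$$|z_{11}|^2|z_{22}|^2-|z_{12}|^2|z_{21}|^2$$

is a short relation, in at most 16 real variables. So either $a=1$ and $K$ is scalar, or $b=1$ and $K$ is irreducible. $\square$

For an irreducible module $L$ of a complex reductive Lie algebra, let $C(L)$ consist of zero and the vectors which are eigenvectors of some Borel subalgebra. This is the cone over the orbit of a highest weight vector. An *equation* for $L$ is a nonzero homogeneous polynomial on $L$ which vanishes on $C(L)+C(L)$.

**Lemma 3.3:** *Let $K$ be a closed connected normal subgroup of $G$, and let $L$ be a $K$-irreducible constituent of $W_{\mathbb C}$. If $L$ has an equation of degree at most $D$ in at most 243 linear forms, then $G$ has a short relation.*

**Proof:** Let $C\subset W_{\mathbb C}$ consist of zero and the eigenvectors of Borel subalgebras of the complexified Lie algebra of $K$. Both $G$ and complex conjugation permute these subalgebras, so both preserve $C$. Choose $v\in C$ such that $x=v+\bar v\ne0$, replacing $v$ by $iv$ if necessary.

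A $K$-equivariant projection $\phi:W_{\mathbb C}\to L$ maps $C$ into $C(L)$. Therefore $\phi(gx)\in C(L)+C(L)$ for all $g\in G$.

If $f$ is the given equation, then $f\circ\phi$ is a nonzero polynomial on $W_{\mathbb C}$, and so is not identically zero on $W$. Its real part or its imaginary part is a short relation, in at most 486 real linear forms. $\square$

**Proof of Theorem 3.1:** Suppose (a) and (b) fail. By Lemma 3.2, $G^0$ is irreducible. Thus $W_{\mathbb C}$ is $L$ or $L\oplus\bar L$, where $L$ is irreducible and $\dim L>250$.

The centre of $G^0$ acts on $L$ by complex scalars, and each simple factor acts nontrivially. Hence

$$L=L_1\otimes\cdots\otimes L_r,\qquad \dim L_1\ge\cdots\ge\dim L_r\ge2,$$

with one irreducible $L_j$ for each simple factor. The elements of $C(L)$ are decomposable tensors.

Suppose the factors can be collected into two groups whose tensor products both have dimension at least 3. Then $L$ is a space of matrices, and the elements of $C(L)+C(L)$ have rank at most 2. A $3\times3$ minor is an equation, and Lemma 3.3 gives (a), a contradiction.

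Since $\dim L>8$, the only remaining possibilities are $r=1$, and $r=2$ with $\dim L_2=2$. Let $S$ be the simple factor belonging to $L_1$. It is the only simple factor whose constituents in $W_{\mathbb C}$ have dimension greater than 2. It is therefore normal in $G$ and not scalar.

By Lemma 3.2, $S$ is irreducible on $W$, so $\dim L_1>250$. Apply Lemma 3.3 to $S$. Proposition A.1 then shows that $L_1$ is the defining representation of $\mathfrak{so}_m$, $\mathfrak{sl}_m$ or $\mathfrak{sp}_{2m}$, or its dual. The corresponding irreducible real representations of the compact groups are $\mathbb R^m$, $\mathbb C^m$ and $\mathbb H^m$. Their invariant inner products are unique up to scale, so $S$ is a standard group. $\square$

**Corollary 3.4:** *If $G$ is not thin, then $d>500$ and $G$ has a normal subgroup which is a standard group.*

**Proof:** If $d\le500$, take $E=W$. A nonzero orbit lies on a sphere, so $G$ is thin. If $d>500$, combine Theorem 3.1 with Propositions 2.1 and 2.2. $\square$

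**Proof of Theorem 1.1:** Take $W=M^\perp$. Since $G$ is not transitive, Corollary 3.4 shows that it is thin. A normal mixture projects onto $E\subset M^\perp$ as a mixture of the laws $N(0,\sigma^2I_E)$, and (i) follows.

Under the hypotheses of (ii), cases (b) and (c) of Theorem 3.1 are excluded. Proposition 2.1 now applies. $\square$

**Remark 3.1:** For $d>500$, Theorem 1.1(ii) and Proposition 2.2 together show that every closed intransitive subgroup has an error of at least $c$ in variation distance on at most four contrasts.

**Example 3.1: One contrast is not enough.** Return to Example 1.1. For fixed $z$, $h$ and $y$, a contrast has the form

$$(gzh',y)=\operatorname{tr}(zh'y'g).$$

If $g$ is uniform on $O_a$, then (1.3) puts its law within $4\sqrt3/(a-1)$ of a centered normal law. Average over $z$ and $h$. Under every invariant law, each single contrast is within $4\sqrt3/(a-1)$ of some scale mixture of normals.

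**Example 3.2: The contrasts cannot be fixed in advance.** Let $O_m\times O_m$ act on $\mathbb R^m\oplus\mathbb R^m$, and consider only the contrasts along $(e_i,e_i)/\sqrt2$ for $i\le k$, where $k\le m-4$. On each orbit they form a sum of two independent projections of uniform vectors on spheres. Two applications of the Diaconis–Freedman bound put them within $4(k+3)/(m-k-3)$ of some $N(0,\sigma^2I_k)$. So an intransitive group can serve for one prescribed projection.

## 4. A Multivariate Model

Dawid's theorem and its finite version in DEL concern random matrices which are invariant under left multiplication by $O_n$. For this model we obtain a converse in a weak metric with no exception for scalar groups. Write

$$\kappa(X,Y)=\sup_t|\mathbb P(X\le t)-\mathbb P(Y\le t)|,$$

and let $Z$ be $N(0,1)$.

**Theorem 4.1:** *There is an absolute constant $c_1>0$ with the following property. Let $G$ be a closed subgroup of $O_n$ which does not contain $SO_n$, and let $U$ be uniform on $G$. Then some matrix $A$ with $\operatorname{tr}AA'=n$ satisfies*

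$$\kappa(\operatorname{tr}AU,Z)\ge c_1 .$$

*If $G$ is infinite, $A$ can be taken to have rank at most two.*

**Lemma 4.2:** *There is an absolute $c_2>0$ with the following property. Suppose $Y$ is a random vector in $\mathbb R^k$, $k\le500$, and $q(Y)=0$ almost surely for a nonzero polynomial $q$ of degree at most $D$. Then $\kappa((Y,t),Z)\ge c_2$ for some unit vector $t$.*

**Proof:** Otherwise there are examples $Y_j,q_j$, with a common $k$, for which the supremum over $t$ tends to zero. By the Cramér–Wold theorem, $Y_j$ converges in law to $N(0,I_k)$. Normalize the coefficients of $q_j$ and pass to a subsequence along which $q_j\to q\ne0$. Then $q$ vanishes almost surely under $N(0,I_k)$, which is impossible. $\square$

**Proof of Theorem 4.1:** We apply the lemma to the variables $\sqrt n(Ux,y)$, where $x$ and $y$ each run through an orthonormal set. A unit linear combination of these variables is $\operatorname{tr}AU$ with $\operatorname{tr}AA'=n$. The rank of $A$ is at most the number of vectors $x$.

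If $n\le500$, use the equation $|\sqrt n\,Ue_1|^2=n$. If $G$ has a short relation, use that relation. In both cases $A$ has rank one. We may now assume that $n>500$ and that (b) or (c) of Theorem 3.1 holds.

Suppose $G$ is infinite. In case (b), let $\mathbb D$ be the linear span of $G^0$. In case (c) the standard subgroup is not $SO_n$, and we let $\mathbb D$ be its commutant. Either way, $\mathbb D$ is a scalar algebra other than $\mathbb R$, and $G$ normalizes it.

Choose $J\in\mathbb D$ with $J^2=-I$. It is a skew isometry, so $x$ and $Jx$ are orthonormal for any unit vector $x$. Put $E=\mathbb Dx$. Each $gJg^{-1}$ is an isometry commuting with $\pi_E$, and therefore

$$|\pi_EUJx|^2=|\pi_EUx|^2 .$$

This is a quadratic equation in at most eight of our variables. The lemma gives $A$ of rank at most two.

Finally, suppose $G$ is finite. If $G$ does not span the $n\times n$ matrices, there is a nonzero $A$ with $\operatorname{tr}AU=0$ identically, and the distance is $1/2$.

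Otherwise the trace is an irreducible complex character of $G$. A theorem of Thompson states that an irreducible character of a finite group is zero or a root of unity on more than one third of the group (see Miller 2020). Our character is real, so $\operatorname{tr}U$ has an atom of mass greater than $1/9$ at $0$, $1$ or $-1$. With $A=I$ the distance is at least $1/18$.

Take $c_1=\min(c_2,1/18)$. $\square$

The matrix $U$ is itself invariant under left multiplication by $G$. The next result says that, for large $n$, no covariance mixture of normals reproduces its one dimensional marginals.

**Corollary 4.3:** *Let $G$ and $U$ be as in Theorem 4.1. Let $X$ be a random $n\times n$ matrix whose law is invariant under left multiplication by $O_n$, for instance a mixture of the laws $N(0,I_n\otimes\Sigma)$. Then*

$$\sup_A\kappa(\operatorname{tr}AU,\operatorname{tr}AX)\ge\frac{c_1}2-\frac{\sqrt3}{n-1}.$$

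**Proof:** Call the supremum $\epsilon$, and take $A$ from Theorem 4.1. For each $R\in O_n$, the variables $\operatorname{tr}ARX$ and $\operatorname{tr}AX$ have the same law. Hence

$$\kappa(\operatorname{tr}ARU,\operatorname{tr}AU)\le2\epsilon .$$

This remains true when $R$ is uniform on $O_n$ and independent of $U$. Then $RU$ is uniform on $O_n$, and (1.3) gives $c_1\le2\epsilon+2\sqrt3/(n-1)$. $\square$

**Remark 4.1:** For finite groups, the proof of Theorem 4.1 may use a matrix of full rank. We do not know whether bounded rank suffices. Nor do we know whether Theorem 1.1(ii) holds without the assumption on $G^0$.

## 5. General Symmetry Models

Let $G$ be any nontrivial closed group of orthogonal transformations of $V$. Its natural model is the family of all $G$-invariant normal laws, singular ones included. Define

$$\Delta_k(G)=\sup_P\ \sup_{\dim E\le k}\ \inf_Q\|\pi_EP-\pi_EQ\|,$$

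where $P$ runs over the $G$-invariant laws and $Q$ over mixtures of $G$-invariant normal laws. The mixture may depend on $E$, which makes a lower bound stronger.

Write

$$V=V_0\oplus V_1\oplus\cdots\oplus V_s,$$

where $V_0$ is the space of fixed vectors and $V_1,\dots,V_s$ are the other isotypic components. Thus $V_i$ is an orthogonal sum of $m_i$ copies of an irreducible subspace $W_i$. Let $\mathbb F_i$ be the commutant of $G$ on $W_i$, and let $n_i$ be the dimension of $W_i$ over $\mathbb F_i$. Put

$$d(G)=\min_{1\le i\le s}\dim_{\mathbb R}W_i .$$

Call $G$ *classical* if it has subgroups $S_1,\dots,S_s$ such that

1. $S_i$ acts as a standard group on $W_i$, and trivially on $V_j$ for $j\ne i$;
2. if $m_i\ge2$, the commutant of $S_i$ on $W_i$ is $\mathbb F_i$.

The groups in Theorems 2.2, 3.1, 3.2 and 4.2 of DEL are classical, apart from cases of very small dimension.

**Theorem 5.1:** *(i) If $G$ is not classical, then $\Delta_{500}(G)=2$. For every $G$, $\Delta_k(G)=2$ when $k\ge d(G)$.*

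*(ii) For each $k$ there are numbers $\epsilon_k(d)$, tending to zero as $d\to\infty$, with the following property. If $G$ is classical and $P$ is $G$-invariant, then a single mixture $Q$ of $G$-invariant normal laws satisfies*

$$\|\pi_EP-\pi_EQ\|\le\epsilon_k(d(G))\quad\text{whenever }\dim E\le k.$$

**Proof of (i):** Let $W\subset V_0^\perp$ be irreducible. An invariant normal law projects onto $W$ as $N(0,\sigma^2I_W)$, while an orbit in $W$ lies on a sphere. Taking $E=W$ proves the second assertion.

Now assume $\Delta_{500}(G)<2$. Then the image of $G$ on each such $W$ is not thin. By Corollary 3.4, $\dim W>500$ and the image has a standard normal subgroup. The Lie algebra of this subgroup is the image of a simple ideal $\mathfrak s_W$ of the Lie algebra of $G$.

Any other simple ideal commutes with $\mathfrak s_W$. It therefore acts on $W$ by skew elements of a scalar algebra, and so acts trivially if its dimension exceeds 3. Let $S$ be the connected normal subgroup of $G$ generated by all the simple ideals of dimension greater than 3. Then $S$ acts on every $W$ as a standard group, through the single ideal $\mathfrak s_W$.

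We claim that for orthogonal irreducible subspaces $W,\widetilde W\subset V_0^\perp$,

$$\operatorname{Hom}_S(W,\widetilde W)=\operatorname{Hom}_G(W,\widetilde W).\tag{5.1}$$

Suppose not. Choose a nonzero $T\in\operatorname{Hom}_S$ which is orthogonal to $\operatorname{Hom}_G$ in the trace inner product. Let $\mathbb D$ be the commutant of $S$ on $W$. Both spaces are $S$-irreducible, so $T$ can be scaled to an isometry onto $\widetilde W$, and $\operatorname{Hom}_S=T\mathbb D$.

Take a unit vector $w\in W$, and put $E=\mathbb Dw$ and $\widetilde E=TE$. Then

$$\pi_{\widetilde E}A=A\pi_E\quad\text{on }W,\text{ for all }A\in\operatorname{Hom}_S.\tag{5.2}$$

In $E\oplus\widetilde E$, which has dimension at most 8, consider the set

$$B=\{(a,b):\ |a|=|b|\ne0,\ \ b\perp Aa\ \text{ for all }A\in\operatorname{Hom}_G\}.$$

First take the invariant law on the orbit of $x=w+Tw$. We have $gx=gw+T_g\,gw$, where $T_g=gTg^{-1}$ is again an isometry in $\operatorname{Hom}_S$ orthogonal to $\operatorname{Hom}_G$. By (5.2), the projection of $gx$ is $(a,T_ga)$ with $a=\pi_Egw$.

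For $A\in\operatorname{Hom}_G$, the element $A'T_g$ of $\mathbb D$ has trace zero. Its symmetric part is a multiple of $I$, and hence is zero. Thus $T_ga\perp Aa$. Also $a\ne0$ almost surely, since $Uw$ is uniform on the unit sphere of $W$. So this law gives $B$ probability one.

Next take an invariant normal law. Its components in $W$ and $\widetilde W$ satisfy a regression equation $\widetilde Y=AY+\tau Z$. Here $A\in\operatorname{Hom}_G$, $\tau\ge0$, and $Z$ is standard normal on $\widetilde W$, independent of $Y$. By (5.2),

$$b=Aa+\tau\pi_{\widetilde E}Z.$$

If $\tau>0$, the event $|b|=|a|$ has probability zero. If $\tau=0$, the condition $b\perp Aa$ forces $b=0$. So $B$ has probability zero under every invariant normal law, and under every mixture of them. This contradicts $\Delta_{500}(G)<2$ and proves (5.1).

For $d>500$, the algebras $\mathfrak{so}(d)$, $\mathfrak{su}(d/2)$ and $\mathfrak{sp}(d/4)$ are pairwise nonisomorphic as the type and $d$ vary. Their automorphisms are induced by orthogonal maps of the defining space, the outer ones by a reflection or by complex conjugation. Consequently $\mathfrak s_{W_i}=\mathfrak s_{W_j}$ would make $W_i$ and $W_j$ equivalent under $S$. By (5.1) they would be equivalent under $G$, so $i=j$.

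The connected subgroups $S_i$ with Lie algebras $\mathfrak s_{W_i}$ therefore satisfy condition 1. Condition 2 follows from (5.1), applied to two orthogonal copies of $W_i$. $\square$

**Proof of (ii):** Put $\epsilon_k(d)=2$ for $d\le500$, and assume $d(G)>500$. Let $h$ be uniform on $S_1\times\cdots\times S_s$, and let $Q_x$ be the normal law with the mean and covariance of $hx$.

The mean lies in $V_0$, and the covariance is block diagonal. Its block on $V_i$ commutes with $S_i$. If $m_i=1$, this block is a multiple of the identity. If $m_i\ge2$, it commutes with $G$ by condition 2. Hence $Q_x$ is $G$-invariant.

Center $\pi_Ehx$ and standardize it on the range of its covariance. The result is a linear function of $h$ with identity covariance. Proposition B.1 bounds $\|\mathcal L(\pi_Ehx)-\pi_EQ_x\|$ by a quantity which depends only on $k$ and $d(G)$, and which tends to zero as $d(G)\to\infty$.

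Since $P=\int\mathcal L(hx)P(dx)$, the mixture $Q=\int Q_xP(dx)$ has the required property. This last step is the argument of Proposition 2.1 in DEL. $\square$

In summary, we have the following characterization.

**Corollary 5.2:** *For a sequence of nontrivial closed groups $G_j$ of orthogonal transformations, $\Delta_k(G_j)\to0$ for every $k$ if and only if $G_j$ is classical for all large $j$ and $d(G_j)\to\infty$.*

At the end of their Section 5, DEL propose maximal invariance of an averaged second moment matrix as a step towards a finite theorem for a particular family of groups. The next result shows that a property of this kind is necessary for any group, provided the multiplicities are smaller than the dimensions.

**Corollary 5.3:** *Suppose $m_i<n_i$ for all $i$. If $\Delta_{500}(G)<2$, then*

$$\rho(x)=\Big(\int_Ggx\,dg,\ \int_G(gx)(gx)'\,dg\Big)$$

*is a maximal invariant under $G$.*

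**Proof:** By Theorem 5.1, $G$ is classical and $d(G)>500$. Clearly $\rho$ is invariant. Suppose $\rho(x)=\rho(y)$. Then $x$ and $y$ have the same component in $V_0$, and $(x,Cx)=(y,Cy)$ for every operator $C$ commuting with $G$.

If $m_i=1$, this gives $|x_i|=|y_i|$ for the components in $V_i$, so $y_i\in S_ix_i$. If $m_i\ge2$, regard $x_i$ and $y_i$ as $n_i\times m_i$ matrices over $\mathbb F_i$. Taking $C$ to be right multiplications gives $x_i^*x_i=y_i^*y_i$. So an $\mathbb F_i$-linear isometry carries $x_i$ to $y_i$. In the real and complex cases its determinant can be made one, because $m_i<n_i$.

Thus $y_i\in S_ix_i$ for every $i$, and $y\in Gx$. $\square$

## Appendix A: Equations in Few Variables

The cone $C(L)$ and the word *equation* were defined before Lemma 3.3. We use standard highest weight theory, with simple roots numbered as in Bourbaki (2002, 2005).

**Proposition A.1:** *There is an absolute constant $D\ge4$ with the following property. Let $\mathfrak g$ be a complex simple Lie algebra and $L$ an irreducible module of finite dimension at least 243. Suppose $L$ is not the defining representation of $\mathfrak{sl}_m$, $\mathfrak{so}_m$ or $\mathfrak{sp}_{2m}$, or its dual. Then $L$ has an equation of degree at most $D$ in at most 243 linear forms.*

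**Proof:** Let $\lambda$ be the highest weight and $v_\lambda$ a highest weight vector.

*Step 1: Weights which are not fundamental.* Let $e,h,f$ be a principal $\mathfrak{sl}_2$-triple, with $e$ a sum of simple root vectors and $h$ the sum of the positive coroots.

If $\lambda$ is not fundamental, we can write $\lambda=\mu+\nu$, with $\mu,\nu$ dominant and $\mu(h),\nu(h)\ge2$. In rank one this follows from the size of $L$. In higher rank, every nonzero dominant weight is at least 1 on some simple coroot, and also on the sum of that coroot and a neighbouring one.

Realize $L$ as the submodule of $L_\mu\otimes L_\nu$ generated by $v_\mu\otimes v_\nu$. The elements of $C(L)$ are tensors of rank at most one, so all $3\times3$ minors vanish on $C(L)+C(L)$.

Since $\mu(h)\ge2$, the vectors $v_\mu,fv_\mu,f^2v_\mu$ are linearly independent, and likewise for $\nu$. Therefore the element

$$f^2(v_\mu\otimes v_\nu)=f^2v_\mu\otimes v_\nu+2fv_\mu\otimes fv_\nu+v_\mu\otimes f^2v_\nu$$

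of $L$ has rank three. Some $3\times3$ minor is thus nonzero on $L$. It is a cubic equation in at most nine forms.

*Step 2: Counting dimensions.* Suppose $\mathfrak g$ has $N$ positive roots. Let $\mathcal N^-$ be the unipotent group generated by the negative root spaces. By the Bruhat decomposition, $\mathbb C\,\mathcal N^-v_\lambda$ is dense in the algebraic cone $C(L)$. Hence the Zariski closure of $C(L)+C(L)$ is a cone of dimension at most $2N+2$. Any $2N+3$ independent linear forms satisfy a nonzero homogeneous polynomial on it. So

$$\text{if }\dim L\ge2N+3,\text{ then }L\text{ has an equation in }2N+3\text{ forms.}\tag{A.1}$$

We shall use (A.1) for only finitely many pairs $(\mathfrak g,L)$, so the resulting degrees are bounded.

*Step 3: Passing to a subdiagram.* Let $I$ be a connected set of simple roots, with corresponding simple subalgebra $\mathfrak g_I$. Let $L_I$ be the sum of the weight spaces of $L$ whose weights differ from $\lambda$ by a combination of roots in $I$. By the Poincaré–Birkhoff–Witt theorem, $L_I$ is the $\mathfrak g_I$-module generated by $v_\lambda$. It is irreducible, and its highest weight is the restriction of $\lambda$.

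Let $p:L\to L_I$ be the projection along the other weight spaces. Factor $\mathcal N^-=\mathcal R\,\mathcal N_I^-$, where $\mathcal R$ is generated by the negative root spaces outside $\mathfrak g_I$. For $w\in L_I$ and $r\in\mathcal R$, all weights occurring in $rw-w$ lie outside those of $L_I$. Hence $p(rw)=w$, and

$$p(\mathcal N^-v_\lambda)=\mathcal N_I^-v_\lambda .$$

By density, $p(C(L))\subset C(L_I)$. Composition with $p$ therefore turns an equation for $L_I$ into one for $L$, with the same degree and number of forms.

*Step 4: Fundamental weights.* Let $\lambda=\omega_i$. If $N\le120$, apply (A.1). This covers finitely many cases, including all exceptional algebras and all classical algebras of rank at most 10.

Otherwise $\mathfrak g$ is classical of rank $\ell\ge11$, and $i\ge2$ by hypothesis. In type $A$ we may reverse the diagram and assume $2\le i\le(\ell+1)/2$.

If $i\le\ell-4$, let $I$ consist of the nodes $i-1,\dots,i+3$. Then $\mathfrak g_I=\mathfrak{sl}_6$ and $L_I=\Lambda^2\mathbb C^6$. The elements of $C(L_I)$ are skew matrices of rank at most 2. A sum of two has rank at most 4, so the Pfaffian is a cubic equation in 15 forms. This case includes all that remains of type $A$.

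If $i\ge\ell-3$, the type is $B$, $C$ or $D$. Let $I$ consist of the last ten nodes. Then $\mathfrak g_I$ has at most 100 positive roots, and $L_I$ has highest weight $\omega_j$ with $7\le j\le10$. In the usual coordinates this weight is $e_1+\cdots+e_j$ or a spin weight. Its Weyl group orbit has $2^j\binom{10}j$ elements in the first case, and at least $2^9$ in the second. So $\dim L_I\ge512$, and (A.1) gives an equation in at most 203 forms. Only twelve pairs $(\mathfrak g_I,L_I)$ arise here.

Step 3 transfers these equations to $L$. Let $D$ be the maximum of 4 and the finitely many degrees obtained from (A.1). $\square$

## Appendix B: Linear Functions on Products of Classical Groups

For a single group and weaker metrics, results of the following kind are in D'Aristotile, Diaconis and Newman (2003), Chatterjee and Meckes (2008), and Collins and Stolz (2008). We include a proof of the form needed in Section 5, without seeking a rate.

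**Proposition B.1:** *Let $h_1,\dots,h_s$ be independent, with $h_i$ uniform on $SO(n_i)$, $SU(n_i)$ or $Sp(n_i)$, and let all $n_i\ge n$. Let $F$ be a real linear function of $(h_1,\dots,h_s)$ with values in $\mathbb R^k$ and covariance $I_k$. For fixed $k$,*

$$\|\mathcal L(F)-N(0,I_k)\|\to0\quad\text{as }n\to\infty,$$

*uniformly in $s$, in the groups and in $F$.*

**Proof:** Begin with one group of $n\times n$ matrices over $\mathbb F$, $n\ge5$, and a real variable $\operatorname{Re}\operatorname{tr}Ah$. Its variance is $w=|A|^2/(n\dim_{\mathbb R}\mathbb F)$, where $|A|$ is the Euclidean norm.

Write $h=U_1RU_2$ with independent factors. Here $U_1,U_2$ are uniform, and $R$ is block diagonal with independent uniform plane rotations, followed by a 1 if $n$ is odd. With $B=U_2AU_1$,

$$\operatorname{Re}\operatorname{tr}Ah=\operatorname{Re}\operatorname{tr}BR=\zeta+\sum_j(\alpha_j\cos\theta_j+\beta_j\sin\theta_j).\tag{B.1}$$

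The term $\zeta$ is $0$ or $\operatorname{Re}B_{nn}$, and has mean zero. The variable $\gamma_j=(\alpha_j^2+\beta_j^2)/2$ is a fixed quadratic form in the $j$th diagonal $2\times2$ block of $B$. The $\gamma_j$ are exchangeable.

The upper left $4\times4$ block of $B$ is $B_0=u^*Av$, where $u$ and $v$ are independent uniform $n\times4$ frames. Let $Z$ be an $n\times4$ matrix of independent isotropic normal entries in $\mathbb F$, with $\mathbb E|Z_{ab}|^2=1/n$. Let $T_1,T_2$ be independent copies of $(Z^*Z)^{1/2}$, independent of $u,v$. By the polar decomposition, $Z_1=uT_1$ and $Z_2=vT_2$ are independent copies of $Z$. Put

$$\widetilde B=T_1B_0T_2=Z_1^*AZ_2 .$$

The entries of $\widetilde B$ are bilinear forms in independent normal variables, so their $L^4$ norms are bounded by a constant times their $L^2$ norms. Thus $\|\widetilde B\|_4=O(\sqrt{w/n})$.

Also $T_1\to I$ in $L^4$, and by invariance $\mathbb ET_1=t_nI$ with $t_n\to1$. Since $\mathbb E(\widetilde B\mid B_0)=t_n^2B_0$, Jensen's inequality and then independence give

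$$\|B_0\|_4=O(\sqrt{w/n}),\qquad\|\widetilde B-B_0\|_4=o(\sqrt{w/n}),$$

uniformly in $A$. The two diagonal blocks of $\widetilde B$ are independent. It follows that

$$\mathbb E\zeta^2=O(w/n),\qquad\mathbb E\gamma_1^2=O(w^2/n^2),\qquad\operatorname{Cov}(\gamma_1,\gamma_2)=o(w^2/n^2).$$

Since $w=\mathbb E\zeta^2+\mathbb E\sum\gamma_j$, we obtain

$$\mathbb E\sum\gamma_j=w\,(1+O(1/n)),\qquad\operatorname{Var}\sum\gamma_j=o(w^2),\qquad\mathbb E\sum\gamma_j^2=O(w^2/n).\tag{B.2}$$

Now return to $F$ and decompose every $h_i$ in this way. Then $F$ has the form (B.1) with vector coefficients, and $j$ runs over the blocks of all the groups. Put $\Gamma_j=(\alpha_j\alpha_j'+\beta_j\beta_j')/2$.

For a unit vector $t$, the groups make independent contributions to $t'F$, with variances summing to one. Apply the preceding estimates to these contributions, with $t=e_a$ and $t=(e_a+e_b)/\sqrt2$. We get

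$$\zeta\to0,\qquad\sum_j\Gamma_j\to I_k,\qquad\max_j\operatorname{tr}\Gamma_j\to0\tag{B.3}$$

in probability, uniformly over all the data of the proposition.

Condition on the coefficients. By convexity of variation distance, it suffices to treat nonrandom coefficients satisfying (B.3). The characteristic function of $F$ is then

$$e^{it'\zeta}\prod_jJ_0\big(\sqrt{2t'\Gamma_jt}\big),\tag{B.4}$$

where $J_0$ is the Bessel function. Since $J_0(r)=1-r^2/4+O(r^4)$, this tends to $e^{-|t|^2/2}$.

We also have $|J_0(r)|<1$ for $r>0$, and $J_0(r)=O(r^{-1/2})$ at infinity. These three facts give a constant $b>0$ with

$$|J_0(\sqrt{2z})|\le(1+bz)^{-1/4},\qquad z\ge0.$$

Eventually $t'\Gamma_jt\le|t|^2/(8k)$ and $\sum_jt'\Gamma_jt\ge|t|^2/2$ for all $t$ and $j$. By concavity of the logarithm, the modulus of (B.4) is then at most

$$\big(1+b|t|^2/(8k)\big)^{-k},$$

which is integrable on $\mathbb R^k$. Fourier inversion and dominated convergence give convergence of the densities. Scheffé's theorem completes the proof. $\square$
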